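# Characteristic billiards and the tangential cone condition for a single power density in planar acousto-electric tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for Kaczmarz methods in acousto-electric tomography (AET) assume that each power density operator $H(\sigma)=\sigma|\nabla u|^2$ satisfies the tangential cone condition by itself, although its linearization is not elliptic. We ask whether this can happen. We fix a smooth current on a smooth simply connected planar domain. We consider smooth conductivities that are *simple*: $u$ has no critical point, and the domain is strictly convex with respect to the curves crossing $\nabla u$ at $45^\circ$. Around an open and dense set of these conductivities, the cone condition holds with arbitrarily small constant. It holds on small balls of $W^{m,2}$, $m>2$, for $L^p$ data with $1<p\le2$, and on small balls of $C^{1,\alpha}$ for $p$ near $1$. The set is defined by two properties: the billiard along the $45^\circ$ curves is Morse–Smale, and $H'(\sigma)$ is injective. Among simple conductivities, these properties characterize linearized stability with loss of one derivative. The cone condition fails on every $C^{0,\alpha}$ ball, $\alpha<1$, about a smooth conductivity. It also fails in every $C^\infty$ neighbourhood of $\sigma=1$ on a disk with a linear current.

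## 1. Introduction

In AET, ultrasound perturbs a conducting body while electrical measurements are taken on its surface. The experiment yields the power dissipated at each interior point. For an injected current $f$, the potential solves
$$\nabla\cdot(\sigma\nabla u)=0\ \text{ in }\Omega,\qquad \sigma\partial_\nu u=f\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$
and the task is to recover $\sigma$ from one or several power densities $H(\sigma)=\sigma|\nabla u|^2$.

With several suitable currents the problem is uniquely and stably solvable [2, 3]. With one current, the symbol of $H'(\sigma)$ is a multiple of $1-2\cos^2\phi$, where $\phi$ is the angle with $\nabla u$, so ellipticity is lost [16]. Bal [1] recast this case as a hyperbolic equation. Given Cauchy data, he estimated $\sigma$ in $L^2$ by $H$ in $W^{1,2}$ on domains of influence, with constants that degenerate at characteristic boundary points. He also observed that, without Cauchy data, the linearized problem on a disk is ill posed. The one-measurement stability theory of [17] concerns the functionals $\sigma|\nabla u|^a$ with $0<a\le1$.

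The analysis of iterative methods usually rests on the tangential cone condition [10]
$$\|R(\sigma_2,\sigma_1)\|_{L^p}\le\eta\,\|H(\sigma_2)-H(\sigma_1)\|_{L^p}, \tag{1.2}$$
where
$$R(\sigma_2,\sigma_1)=H(\sigma_2)-H(\sigma_1)-H'(\sigma_1)(\sigma_2-\sigma_1).$$
It is required for all $\sigma_1,\sigma_2$ in a ball, with $\eta<1$. Hubmer, Knudsen, Li and Sherina [11, Section 4] remark that the condition is not known for AET. In the plane they work with $H:W^{m,2}\to L^2$, $m>2$. Zhu, Liu and Zhong [19] analyse a two-point gradient method of Kaczmarz type, building on [12]. Since the method uses one current at a time, they assume (1.2) for *each power density separately*. They take $L^2$ as parameter space, and compute with $p$ close to $1$ on a disk with four linear currents.

We ask whether a single power density can satisfy (1.2) at all. The answer involves a circle diffeomorphism $b$, obtained by following the curves at $45^\circ$ to $\nabla u$ and switching family at each contact with $\Gamma$. We work in the plane, with a smooth domain and current. Items 1–3 concern the simple conductivities of Definition 2.3.

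1. If $b$ is Morse–Smale and $H'(\sigma^\dagger)$ is injective on $L^2$, then (1.2) holds near $\sigma^\dagger$ with arbitrarily small $\eta$. This is true in $W^{m,2}$, $m>2$, for $1<p\le2$, and in $C^{1,\alpha}$ for $p$ near $1$ (Theorem 3.5). We also obtain a local version of Bal's estimate on the whole domain, without Cauchy data.
2. These two hypotheses together are equivalent to the estimate $\|\kappa\|_{L^2}\le C\|H'(\sigma^\dagger)\kappa\|_{W^{1,2}}$ (Theorem 3.6).
3. For each fixed current, they hold on an open and dense set of simple conductivities (Theorem 3.10).
4. Condition (1.2) fails in $C^{0,\alpha}$, $\alpha<1$, near every smooth conductivity (Theorem 4.1). On the disk with a linear current, it fails near $\sigma=1$ even among quadratic polynomials (Example 4.2).

Thus, for generic simple conductivities and $L^1$ data, the threshold for (1.2) on the Hölder scale is one derivative. We do not decide the Lipschitz endpoint, and we do not claim that the Morse–Smale property is necessary for (1.2) itself.

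The map $b$ is a variable coefficient version of John's map for the vibrating string [13]. The same map governs internal waves, where Dyatlov, Wang and Zworski [9] treat constant coefficients under a Morse–Smale condition. Our notion of simplicity is modelled on theirs. Our multiplier is an escape function in the sense of Colin de Verdière and Saint-Raymond [4, 5], who work on closed manifolds. We realize it as a vector field tangent to $\Gamma$. The resulting estimate survives $C^1$ perturbations of the coefficients, and so applies directly to the nonlinear problem. That stability estimates can yield cone conditions is known [6, 15]. Density of Morse–Smale maps among all circle diffeomorphisms is classical. The difficulty here is that only the scalar $\sigma$ may vary.

Section 2 describes the forward operator and the billiard. Section 3 proves the cone condition and its genericity. Section 4 gives the counterexamples and the application to Kaczmarz methods.

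## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^2$ is bounded and simply connected with $C^\infty$ boundary. The current $f\in C^\infty(\Gamma)$ has mean zero and is not identically zero. Let $\mathcal S$ be the set of positive functions in $C^\infty(\overline\Omega)$, with the $C^\infty$ topology. We take $0<\alpha<1$, write $\|\cdot\|_q$ for the $L^q$ norm, and put $(a_1,a_2)^\perp=(a_2,-a_1)$.

Let $\rho=1/\sigma$, and let $F$ be a primitive of $f$ along $\Gamma$. The stream function $v$, defined by $\sigma\nabla u=(\nabla v)^\perp$, satisfies
$$\nabla\cdot(\rho\nabla v)=0,\qquad v|_\Gamma=F,\qquad H(\sigma)=\rho|\nabla v|^2. \tag{2.1}$$

**Lemma 2.1.** *Let $\sigma$ range over a bounded subset of $C^{0,\alpha}(\overline\Omega)$ with a positive lower bound. For $1<q<\infty$ and $k=1,2,3$,*
$$\big\|\partial_\xi^kH(\sigma+\xi\kappa)|_{\xi=0}\big\|_q\le C\|\kappa\|_{kq}^k. \tag{2.2}$$
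*In particular, $H'(\sigma)$ extends boundedly to $L^2$. Moreover,*
$$\int_\Omega R(\sigma_2,\sigma_1)=\int_\Omega\sigma_2|\nabla(u_2-u_1)|^2. \tag{2.3}$$

*Proof.* Schauder estimates bound $\nabla v$, and the $W^{1,q}$ estimates for the Dirichlet problem hold uniformly. The derivatives $v^{(k)}$ in $\xi$ vanish on $\Gamma$ and solve
$$\nabla\cdot(\rho\nabla v^{(k)})=-\sum_{j=1}^k\binom kj\nabla\cdot(\rho^{(j)}\nabla v^{(k-j)}),\qquad|\rho^{(j)}|\le C|\kappa|^j.$$
Induction and Hölder's inequality give $\|\nabla v^{(k)}\|_q\le C\|\kappa\|_{kq}^k$, and hence (2.2).

For (2.3), expand the square and use
$$\int\sigma_2\nabla u_2\cdot\nabla u_1=\int_\Gamma fu_1=\int H(\sigma_1),\qquad\int H'(\sigma_1)\kappa=-\int\kappa|\nabla u_1|^2.\qquad\square$$

Put $\Phi(a)=a/|a|^2$. Where $\nabla v\ne0$, define
$$e=\frac{\nabla v}{|\nabla v|},\qquad n_\pm=\frac{e\pm e^\perp}{\sqrt2},$$
$$A=\rho(2e\otimes e-\mathrm{Id})=\rho(n_+\otimes n_-+n_-\otimes n_+),\qquad L=\nabla\cdot A\nabla.$$
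The operator $L$ is hyperbolic, with characteristic directions $n_\pm$.

**Lemma 2.2.** *Let $\sigma\in\mathcal S$ with $\nabla v\ne0$ on $\overline\Omega$. For $\kappa\in L^2$, write $\dot v=v'(\sigma)\kappa\in W_0^{1,2}$ and $h=H'(\sigma)\kappa$.*

*(i) We have $L\dot v=\nabla\cdot(h\Phi(\nabla v))$ and $|\kappa|\le C(|h|+|\nabla\dot v|)$.*

*(ii) If $\psi\in W^{1,2}_0$ and $\kappa=2\sigma\Phi(\nabla v)\cdot\nabla\psi$, then $w=\dot v-\psi$ satisfies*
$$\nabla\cdot(\rho\nabla w)=L\psi,\qquad h=2\rho\nabla v\cdot\nabla w.$$

*(iii) $H'(\sigma)$ is injective on $L^2$ if and only if $L$ is injective on $W_0^{1,2}$.*

*Part (ii) only needs $\nabla v\ne0$ on the support of $\psi$.*

*Proof.* Differentiating (2.1) gives
$$\nabla\cdot(\rho\nabla\dot v)=\nabla\cdot(\rho^2\kappa\nabla v),\qquad h=-\rho^2\kappa|\nabla v|^2+2\rho\nabla v\cdot\nabla\dot v.$$
Parts (i) and (ii) follow by substitution. If $L$ is injective, then so is $H'(\sigma)$ by (i). If $H'(\sigma)$ is injective and $L\psi=0$, then (ii) gives in turn $w=0$, $\kappa=0$ and $\psi=\dot v=0$. $\square$

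**Definition 2.3.** A conductivity $\sigma\in\mathcal S$ is *simple* if $\nabla v\ne0$ on $\overline\Omega$ and each of the functions $n_\pm\cdot\nu$ has exactly two zeros on $\Gamma$, both simple. The set of simple conductivities is denoted by $\mathcal S_f$.

The set $\mathcal S_f$ is open in $\mathcal S$, even for the $C^{1,\alpha}$ topology. For example, it contains the constants if $\Gamma$ has positive curvature and $f$ is a component of $\nu$.

Let $\sigma$ be simple. Every trajectory of $n_\pm$ leaves $\Omega$ in both directions, since $v$ increases along it at a rate bounded below. For a nonvanishing field on a disk, exterior tangencies outnumber interior ones by two, by the Poincaré–Bendixson index formula. So both tangencies of each field are exterior.

Take a flow-box coordinate near each tangency of $n_-$, interpolate monotonically along the entry arc, and extend it as a constant along trajectories. This gives a smooth function $s$ with $\nabla s=|\nabla s|n_+\ne0$ whose level sets are single trajectories. In the same way we obtain $t$ with $\nabla t=|\nabla t|n_-\ne0$. Since $t$ is strictly monotone on each level set of $s$, the map $(s,t)$ is an orientation preserving diffeomorphism of $\overline\Omega$ onto a domain $\overline D$. In these coordinates
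$$\int_\Omega A\nabla\psi\cdot\nabla\phi\,dx=\int_D\rho(\psi_s\phi_t+\psi_t\phi_s)\,ds\,dt.$$
Up to a Jacobian factor, $L$ thus becomes $\partial_s\rho\partial_t+\partial_t\rho\partial_s$, and
$$(\partial_s\rho\partial_t+\partial_t\rho\partial_s)(\rho^{-1/2}\zeta)=2\rho^{1/2}(\zeta_{st}+V\zeta),\qquad V=-\rho^{-1/2}(\rho^{1/2})_{st}. \tag{2.4}$$

Parametrize $\Gamma$ counterclockwise by $\theta\in\mathbb R/\mathbb Z$, and let primes denote derivatives in $\theta$. Each of $s(\theta)$ and $t(\theta)$ has two critical points, both nondegenerate. We call these four distinct points the *folds*.

Let $\gamma_1$ exchange the endpoints of each vertical chord of $D$, and $\gamma_2$ those of each horizontal chord. By the Morse lemma these are smooth orientation reversing involutions, and
$$\frac{t\circ\gamma_1-t}{s'}\quad\text{and}\quad\frac{s-s\circ\gamma_2}{t'}\quad\text{extend to smooth positive functions on }\Gamma. \tag{2.5}$$

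The *billiard map* is $b=\gamma_2\circ\gamma_1$. It is *Morse–Smale* if it has periodic points and $(b^n)'\ne1$ at every point of period $n$. The *path* of $\theta_0$ is the sequence $(\theta_k)_{k\in\mathbb Z}$ with $\theta_{2j}=b^j\theta_0$ and $\theta_{2j+1}=\gamma_1\theta_{2j}$, together with the chords joining consecutive points.

For functions on $\Gamma$, set
$$T_jy=\frac{y\circ\gamma_j}{|\gamma_j'|},\qquad j=1,2.$$
These operators preserve positivity and satisfy $T_j^2=\mathrm{Id}$ and $T_1T_2y=(y\circ b)/b'$.

We use three facts on smooth orientation preserving circle diffeomorphisms; see [7, Chapter I] and [14, Chapters 11–12].

* **(R1)** The rotation number is continuous in $b$. It is rational exactly when periodic points exist. These then have a common minimal period, and every orbit tends to a periodic orbit in both time directions.
* **(R2)** If the rotation number of $b$ is irrational, any map with an everywhere larger lift has a strictly larger rotation number.
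* **(R3)** (Denjoy) In the irrational case every orbit is dense, and $\sup_\Gamma|\log(b^N)'|$ is bounded along some sequence $N\to\infty$.

## 3. The tangential cone condition for one power density

We work under the following condition.

**Assumption 3.1.** The conductivity $\sigma^\dagger$ is simple, and

(i) its billiard map is Morse–Smale;

(ii) $H'(\sigma^\dagger)$ is injective on $L^2(\Omega)$.

### 3.1. Stability and the cone condition

In this subsection $\rho,A,D,b$ belong to $\sigma^\dagger$. We first construct a multiplier from the dynamics.

**Lemma 3.2.** *If $b$ is Morse–Smale, there is a smooth vector field $X=X^1\partial_s+X^2\partial_t$ on $\overline D$, tangent to $\partial D$, with $X^1_t>0$ and $X^2_s>0$ on $\overline D$.*

*Proof.* Put $T=T_1T_2$. Choose a smooth $\chi$ on $\Gamma$ that equals $0$ near the attracting periodic points and $1$ near the repelling ones.

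If $\chi(b^N\theta)\ne0$, then $\theta,\dots,b^N\theta$ avoid a fixed forward invariant neighbourhood of the attracting points. By (R1) and compactness, all but a bounded number of these iterates stay near a repelling orbit. So $(b^N)'(\theta)\ge ce^{cN}$ for some $c>0$. Hence $T^N\chi\to0$ uniformly, and likewise $T^{-N}(1-\chi)\to0$. For large $N$, the smooth function
$$z=-\sum_{k=0}^{N-1}T^k\chi+\sum_{k=1}^NT^{-k}(1-\chi)$$
satisfies
$$Tz-z=1-T^N\chi-T^{-N}(1-\chi)>0.$$
Applying $T_1$ gives $d:=T_2z-T_1z>0$. For $y=z-\frac12(T_1z+T_2z)$ we obtain
$$y+T_1y=-\tfrac12(d+T_1d)<0,\qquad y+T_2y=\tfrac12(d+T_2d)>0.$$

Let $X^1=a_0(s)+a_1(s)t$ be the function that is affine on vertical chords and equals $ys'$ on $\partial D$. Since $(ys')\circ\gamma_1=-s'T_1y$,
$$a_1=-(y+T_1y)\frac{s'}{t\circ\gamma_1-t},\qquad a_0=ys'-a_1t.$$
By (2.5), these are smooth $\gamma_1$-invariant functions of $\theta$, and $a_1>0$. A smooth even function is a smooth function of the square of its variable [18]. Applied at the folds, this shows that $a_0,a_1$ are smooth in $s$ up to the endpoints.

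Similarly, let $X^2$ be affine on horizontal chords and equal to $yt'$ on $\partial D$. Its slope is $(y+T_2y)\,t'/(s-s\circ\gamma_2)>0$. On the boundary, $X=y\,\partial_\theta$. $\square$

For a symmetric matrix field $M\in C^1(\overline D)$, set
$$B_M(\psi,\phi)=\int_DM\nabla\psi\cdot\nabla\phi,$$
$$Q_M=\tfrac12\big(DX\,M+M\,DX^{T}-(\operatorname{div}X)M-(X\cdot\nabla)M\big).$$

**Lemma 3.3.** *If $\psi\in W^{1,2}_0(D)$ and $g=\nabla\cdot(M\nabla\psi)\in L^2$, then*
$$\int_DQ_M\nabla\psi\cdot\nabla\psi=-\int_Dg\,X\psi.$$

*Proof.* We argue as in the virial theorem of Mourre theory. The flow $\mathcal F_\varepsilon$ of $X$ preserves $\overline D$. Hence $U_\varepsilon\psi=\psi\circ\mathcal F_\varepsilon$ defines a strongly continuous group on $W_0^{1,2}$. A change of variables gives $B_M(U_\varepsilon\psi,U_\varepsilon\phi)=B_{M_\varepsilon}(\psi,\phi)$, where
$$M_\varepsilon=\frac{D\mathcal F_\varepsilon\,M\,D\mathcal F_\varepsilon^T}{\det D\mathcal F_\varepsilon}\circ\mathcal F_{-\varepsilon},\qquad\frac{M_\varepsilon-M}\varepsilon\to2Q_M\ \text{ uniformly}.$$
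Taking $\phi=U_{-\varepsilon}\psi$, we find
$$B_{M_\varepsilon-M}(\psi,U_{-\varepsilon}\psi)=-\int_Dg\,(U_\varepsilon\psi-U_{-\varepsilon}\psi).$$
Divide by $2\varepsilon$ and let $\varepsilon\to0$. $\square$

**Proposition 3.4.** *Under Assumption 3.1, there are $\varepsilon_0,C>0$, an operator $K=X+\beta$ with $\beta$ smooth, and $\phi_1,\dots,\phi_N\in C_c^\infty(\Omega)$ with the following property. If $M$ is symmetric, $\|M-A\|_{C^1}\le\varepsilon_0$, $\psi\in W_0^{1,2}$ and $g=\nabla\cdot(M\nabla\psi)\in L^2$, then*
$$\|\nabla\psi\|_2^2\le C\Big|\int g\,K\psi\Big|+C\sum_{j=1}^N\Big(\int g\,\phi_j\Big)^2. \tag{3.1}$$

*Proof.* The statement is unaffected by a smooth change of coordinates, so we work in $D$. There $A=\rho\Sigma$ with $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Taking $\beta=X\rho/(2\rho)$, we compute
$$Q_A+\beta A=\rho\operatorname{diag}(X^1_t,X^2_s)>0. \tag{3.2}$$
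Thus $Q_M+\beta M$ is uniformly positive for $M$ close to $A$ in $C^1$. By Lemma 3.3,
$$-\int gK\psi=\int(Q_M+\beta M)\nabla\psi\cdot\nabla\psi+\int\psi\,M\nabla\psi\cdot\nabla\beta.$$
Consequently, with $C_1$ independent of $M$,
$$\|\nabla\psi\|_2^2\le C_1\Big(\Big|\int gK\psi\Big|+\|\psi\|_2^2\Big).$$

Let $(\phi_j)\subset C_c^\infty$ be dense in $W_0^{1,2}$. For some $N$ and all $\psi\in W_0^{1,2}$,
$$\|\psi\|_2^2\le\frac1{4C_1}\|\nabla\psi\|_2^2+N\sum_{j\le N}B_A(\psi,\phi_j)^2.$$
Otherwise there is a sequence $\psi_N$, bounded in $W_0^{1,2}$, with $\|\psi_N\|_2=1$ and $B_A(\psi_N,\phi_j)\to0$ for each $j$. By Rellich's theorem it has a nonzero limit point in the kernel of $L$, contrary to Lemma 2.2(iii).

Finally, $|B_A(\psi,\phi_j)|\le|\int g\phi_j|+C\varepsilon_0\|\nabla\psi\|_2$ for $j\le N$. Decreasing $\varepsilon_0$ gives (3.1). $\square$

We can now prove the cone condition. Put $p_\alpha=(8+4\alpha)/(8+3\alpha)>1$.

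**Theorem 3.5.** *Let Assumption 3.1 hold. There is a ball $\mathcal B\subset C^{1,\alpha}(\overline\Omega)$ about $\sigma^\dagger$ such that the following estimates hold for $\sigma_1,\sigma_2\in\mathcal B$, with $\kappa=\sigma_2-\sigma_1$ and $h=H(\sigma_2)-H(\sigma_1)$.*

*(i) $\|\kappa\|_2\le C\|h\|_{W^{1,2}}$.*

*(ii) If $1<p\le2$ and $\kappa\in W^{2,2}$, then*
$$\|\kappa\|_2^2\le C\|h\|_p\|\kappa\|_{W^{2/p,2}},\qquad\|R(\sigma_2,\sigma_1)\|_p\le C\|\kappa\|_{W^{2,2}}\|h\|_p.$$

*(iii) If $1\le p\le p_\alpha$, then $\|R(\sigma_2,\sigma_1)\|_p\le C\|\kappa\|_{C^{1,\alpha}}\|h\|_p$.*

*In particular, for every $\eta>0$, condition (1.2) holds on a sufficiently small ball about $\sigma^\dagger$ in $W^{m,2}$ if $m>2$ and $1<p\le2$, and in $C^{1,\alpha}$ if $1\le p\le p_\alpha$.*

*Proof.* If $\mathcal B$ is small, the stream functions $v_1,v_2$ are close in $C^{2,\alpha}$ to that of $\sigma^\dagger$. They satisfy $\nabla\cdot(H(\sigma_j)\Phi(\nabla v_j))=0$. Their difference $\psi=v_2-v_1$ vanishes on $\Gamma$ and solves
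$$\nabla\cdot(M\nabla\psi)=g:=\nabla\cdot(h\Phi(\nabla v_2)),\qquad M=-H(\sigma_1)\int_0^1D\Phi(\nabla v_1+\xi\nabla\psi)\,d\xi.$$
The matrix $M$ is symmetric and $C^1$-close to $A$, so (3.1) applies. The formula $H=\rho|\nabla v|^2$ gives
$$|\kappa|\le C(|h|+|\nabla\psi|),\qquad|h|\le C(|\kappa|+|\nabla\psi|). \tag{3.3}$$
Since $\|g\|_2\le C\|h\|_{W^{1,2}}$ and $\|K\psi\|_2\le C\|\nabla\psi\|_2$, part (i) follows.

Because $X$ is tangent to the boundary, $K\psi$ vanishes there. We may therefore integrate by parts in (3.1) without a boundary term. With (3.3) and $p'=p/(p-1)$, this yields
$$\|\kappa\|_2^2\le C\|h\|_p\big(\|\psi\|_{W^{2,p'}}+\|\kappa\|_{p'}\big),\qquad1\le p\le2. \tag{3.4}$$
The function $\psi$ also solves the elliptic equation
$$\nabla\cdot(\rho_1\nabla\psi)=\nabla\cdot(\rho_1\rho_2\kappa\nabla v_2). \tag{3.5}$$

Let $1<p\le2$. Elliptic regularity and Sobolev embedding give
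$$\|\psi\|_{W^{2,p'}}\le C\|\kappa\|_{W^{1,p'}}\le C\|\kappa\|_{W^{2/p,2}}.$$
This proves the first estimate in (ii). Interpolation then gives
$$\|\kappa\|_2^{1+1/p}\le C\|h\|_p\|\kappa\|_{W^{2,2}}^{1/p}.$$
By Taylor's formula, (2.2), and the embedding $W^{1-1/p,2}\subset L^{2p}$,
$$\|R\|_p\le C\|\kappa\|_{2p}^2\le C\|\kappa\|_2^{1+1/p}\|\kappa\|_{W^{2,2}}^{1-1/p}\le C\|\kappa\|_{W^{2,2}}\|h\|_p.$$

For (iii), let $\vartheta=\alpha/(4+2\alpha)$, so that $2/p_\alpha=2-\vartheta$. Schauder estimates for (3.5) and interpolation give
$$\|\psi\|_{C^2}\le C\|\kappa\|_{C^{1,\alpha/2}}\le C\|\kappa\|_2^\vartheta\|\kappa\|_{C^{1,\alpha}}^{1-\vartheta}.$$
By (3.4) with $p=1$, we get $\|\kappa\|_2^{2-\vartheta}\le C\|h\|_1\|\kappa\|_{C^{1,\alpha}}^{1-\vartheta}$. Hence
$$\|R\|_{p_\alpha}\le C\|\kappa\|_{2p_\alpha}^2\le C\|\kappa\|_2^{2-\vartheta}\|\kappa\|_\infty^\vartheta\le C\|\kappa\|_{C^{1,\alpha}}\|h\|_1,$$
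which implies (iii). The last assertion follows because $W^{m,2}\subset C^{1,\alpha}$ for $\alpha<\min(1,m-2)$. $\square$

The next result shows that Assumption 3.1 is exactly what the linearized form of (i) requires.

**Theorem 3.6.** *A simple conductivity $\sigma^\dagger$ satisfies Assumption 3.1 if and only if*
$$\|\kappa\|_2\le C\|H'(\sigma^\dagger)\kappa\|_{W^{1,2}} \tag{3.6}$$
*for all $\kappa\in L^2$ with $H'(\sigma^\dagger)\kappa\in W^{1,2}$.*

*Proof.* Sufficiency follows from Lemma 2.2(i) and (3.1).

Conversely, (3.6) gives injectivity at once. For smooth $\psi$ vanishing on $\Gamma$, Lemma 2.2(ii) gives $\|w\|_{W^{2,2}}\le C\|L\psi\|_2$, and so $\|\kappa\|_2\le C\|L\psi\|_2$. Since $\psi=\dot v-w$, we obtain $\|\nabla\psi\|_2\le C\|L\psi\|_2$. By (2.4),
$$\|\nabla\zeta\|_2\le C(\|\zeta_{st}\|_2+\|\zeta\|_2)\quad\text{for }\zeta\in C^\infty(\overline D),\ \zeta|_{\partial D}=0. \tag{3.7}$$
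We test this inequality on thin beams along a path.

Let $\theta_0$ be nonperiodic, with a path that avoids the folds. The points $\theta_k$ are distinct: a coincidence at even distance forces periodicity, and one at odd distance forces a fold halfway between. Let $\ell_k$ be the length of the chord from $\theta_k$ to $\theta_{k+1}$, and put $E_k=|d\theta_k/d\theta_0|^{-1}$.

Fix $0\ne\chi\in C_c^\infty(\mathbb R)$ and a finitely supported sequence $(c_k)$. For $\theta$ near $\theta_0$, define two functions on the $k$-th chord of the path of $\theta$. The function $G_k$ equals $\lambda^{-1/2}\chi(\lambda(\theta-\theta_0))$ there, and $\omega_k$ runs affinely from $c_k$ to $c_{k+1}$. For large $\lambda$,
$$\zeta=\sum_k(-1)^k\omega_kG_k$$
is smooth, and it vanishes on $\partial D$ because consecutive terms cancel there.

Let $\lambda\to\infty$. Then $\|\zeta\|_2\to0$. Distinct strips overlap in area $O(\lambda^{-2})$, so their cross terms in (3.7) tend to zero. The contributions of a vertical chord to $\|\nabla\zeta\|_2^2$ and $\|\zeta_{st}\|_2^2$ tend to $\|\chi'\|_2^2E_k\ell_k/|s'(\theta_k)|$ times
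$$\frac{c_k^2+c_kc_{k+1}+c_{k+1}^2}3\qquad\text{and}\qquad\frac{(c_{k+1}-c_k)^2}{\ell_k^2},$$
respectively. Horizontal chords are analogous. By (2.5),
$$\sum_kE_kc_k^2\le C\sum_kE_k\ell_k^{-2}(c_{k+1}-c_k)^2, \tag{3.8}$$
with $C$ independent of $\theta_0$ and $(c_k)$.

Since the folds are distinct, there is $\ell_*>0$ such that one of any two consecutive chords has length at least $\ell_*$. Call such chords long. Put $c_0=1$. Moving away from $0$ in either direction, multiply $c_k$ by $1-\varepsilon$ across long chords and keep it constant across the others. Drop it to zero across the first long chord beyond $\theta_{\pm2N}$.

For a fixed small $\varepsilon$, all terms on the right of (3.8) except the two final ones can be absorbed on the left. As $E_{k+1}/E_k$ is bounded above and below, we get $1\le C(1-\varepsilon)^{2N}(E_{2N}+E_{-2N})$. That is,
$$\min\{(b^N)'(\theta_0),(b^{-N})'(\theta_0)\}\le C(1-\varepsilon)^{2N}\qquad(N\ge1). \tag{3.9}$$

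There is no interval of periodic points. If there were, we could choose in it a path avoiding the folds, and sum over one period with $c_k=1$. This would give $\zeta_{st}=0$ and contradict (3.7).

So the periodic points form a closed nowhere dense set, and only countably many paths meet a fold. By continuity, (3.9) holds for every $\theta_0$. By (R3) the rotation number is rational, and (3.9) excludes periodic points with multiplier $1$. $\square$

### 3.2. Genericity

We now show that Assumption 3.1 can be reached by small changes of $\sigma$, with $\Omega$ and $f$ fixed. Let $\sigma\in\mathcal S_f$. Since the billiard depends only on $v$, we perturb $v$ first.

Put $J=|\nabla s|/|\nabla t|$ and
$$Z=-\frac{e^\perp}{|\nabla v|}=Z^1\partial_s+Z^2\partial_t.$$
Neither $Z^1$ nor $Z^2$ vanishes. For $\varphi\in C_c^\infty(\Omega)$, define the chord integrals
$$I_1(s)=\int J\,Z\varphi\,dt,\qquad I_2(t)=\int J^{-1}Z\varphi\,ds,$$
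and the function on $\Gamma$
$$P_\varphi=\frac{I_2(t)}{|t'|}-\frac{I_1(s)}{|s'|}.$$
It is smooth, because each numerator vanishes near the zeros of its denominator.

**Lemma 3.7.** *Let $\varphi$ be small in a finite dimensional subspace of $C_c^\infty(\Omega)$. Then $v+\varphi$ is the stream function of some $\sigma_\varphi\in\mathcal S_f$, and $\sigma_\varphi\to\sigma$ as $\varphi\to0$. Its billiard map $b_\varphi$ depends smoothly on $\varphi$, and*
$$\big(\partial_\xi b_{\xi\varphi}|_{\xi=0}\big)\circ\gamma_1=|\gamma_2'|\,P_\varphi. \tag{3.10}$$

*Proof.* We seek $\sigma_\varphi=\sigma\exp(-a)$. This requires
$$\nabla(v+\varphi)\cdot\nabla a=-\rho^{-1}\nabla\cdot(\rho\nabla\varphi).$$
In $D$, the equation has the form $a_s+c_\varphi a_t=g_\varphi$. The functions $c_\varphi-c_0$ and $g_\varphi$ have compact support in $D$ and tend to zero in $C^\infty$. Extend $c_0$ to a compactly supported smooth function on $\mathbb R^2$, and solve along characteristics with $a=0$ for very negative $s$. Then $a\to0$ in $C^\infty(\overline D)$. Simplicity persists because $v$ is unchanged near $\Gamma$.

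Chords near their folds are unchanged, and the others meet $\Gamma$ transversally. This gives smooth dependence.

To first order, adding $\xi\varphi$ rotates $n_\pm$ counterclockwise by the angle $\xi Z\varphi$. The perturbed vertical and horizontal chords therefore satisfy
$$\frac{ds}{dt}=-\xi JZ\varphi+O(\xi^2),\qquad\frac{dt}{ds}=\xi J^{-1}Z\varphi+O(\xi^2).$$
We have $s'>0$ on the lower arc of $\partial D$ and $t'>0$ on the right arc. Hence
$$\dot\gamma_1=\frac{I_1(s)}{|s'\circ\gamma_1|},\qquad\dot\gamma_2=\frac{I_2(t)}{|t'\circ\gamma_2|}.$$
The chain rule and the identity $|t'\circ\gamma_2||\gamma_2'|=|t'|$ give (3.10). $\square$

**Proposition 3.8.** *The conductivities with Morse–Smale billiard map are dense in $\mathcal S_f$.*

*Proof.* **Step 1: making the rotation number rational.** Suppose that it is irrational. We claim that
$$P_\varphi+T_1z-T_2z>0\quad\text{on }\Gamma \tag{3.11}$$
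for some $\varphi\in C_c^\infty(\Omega)$ and $z\in C^\infty(\Gamma)$.

Granting this, conjugate $b_{\xi\varphi}$ by the time-$\xi$ flow of $z\partial_\theta$. This adds $b'z-z\circ b$ to its derivative at $\xi=0$. By (3.10), the new derivative, composed with $\gamma_1$, is $|\gamma_2'|$ times the left side of (3.11). It is thus positive. By (R1) and (R2), $b_{\xi\varphi}$ has rational rotation number for some arbitrarily small $\xi$.

Suppose that the claim is false. The Hahn–Banach theorem gives a nonzero measure $\mu\ge0$ on $\Gamma$ with
$$T_1^*\mu=T_2^*\mu,\qquad\int P_\varphi\,d\mu=0\quad\text{for all }\varphi.$$
(It is an automorphic measure for $b$, of the kind studied in [8].) The function $I_1/|s'|$ is fixed by $T_1$, and $I_2/|t'|$ is fixed by $T_2$. So we may replace $\mu$ by $\mu+T_1^*\mu$ and assume that $T_1^*\mu=T_2^*\mu=\mu$.

Let $\mu_1$ be the image of $\mu/|s'|$ under $s$, as a Radon measure on the open interval $s(D)$. Define $\mu_2$ from $\mu/|t'|$ in the same way. The condition $\int P_\varphi\,d\mu=0$ says that, in the sense of distributions,
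$$\operatorname{div}(\Lambda Z)=0\ \text{ in }D,\qquad\Lambda=J\mu_1(s)-J^{-1}\mu_2(t). \tag{3.12}$$
Expanding gives, with smooth coefficients $r_1,r_2$,
$$JZ^1\partial_s\mu_1+r_1\mu_1=J^{-1}Z^2\partial_t\mu_2+r_2\mu_2.$$
On a small rectangle in $D$, integrate this against a nonnegative bump function of $t$. The result is a linear ordinary differential equation for $\mu_1$, with smooth data and nonvanishing leading coefficient. Thus $\mu_1$ is a smooth function. By symmetry, so is $\mu_2$.

The measure $\mu/|s'|$ is $\gamma_1$-invariant, so $\mu$ has density $\frac12\mu_1(s)(s')^2$ away from the folds of $s$. Likewise it has density $\frac12\mu_2(t)(t')^2$ away from the folds of $t$. Hence it has a smooth density on all of $\Gamma$. The zero set of this density is closed and $b$-invariant, so it is empty by (R3).

It follows that $\mu_1\to\infty$ at a fold $x_*$ of $s$, while $\mu_2$ stays bounded near $t(x_*)$. Thus $\Lambda\to\infty$ at $x_*$. But $Z^1\ne0$, so the trajectory of $Z$ through $x_*$ enters $D$. Along it, (3.12) reads $Z\Lambda=-(\operatorname{div}Z)\Lambda$, which keeps $\Lambda$ bounded. This contradiction proves (3.11).

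**Step 2: making the periodic points hyperbolic.** We may now assume that the rotation number is $k/n$. Using lifts, put
$$\Psi(\theta,\varphi)=b_\varphi^n(\theta)-\theta-k.$$
Let $\Psi(\theta_0,0)=0$. By (3.10), the derivative of $\Psi(\theta_0,\cdot)$ in the direction $\varphi$ is a combination, with positive coefficients, of $P_\varphi(\theta_1),P_\varphi(\theta_3),\dots,P_\varphi(\theta_{2n-1})$.

The path of $\theta_0$ has finitely many chords, and at least one has positive length. Say it is $\{s=s_0\}$; the horizontal case is the same. Take $\varphi=(s-s_0)\chi$, where $\chi\ge0$ is a bump at an interior point of this chord whose support misses the other chords of the path. Then $I_1(s_0)=\int JZ^1\chi\,dt\ne0$, and the integrals over the other chords vanish. So the derivative is nonzero.

If $\Psi(\cdot,0)\equiv0$, choose the bump to miss a second periodic path as well. The perturbation preserves that path and makes $\Psi(\theta_0,\cdot)$ nonzero. After replacing $\sigma$, we may thus assume that $\Psi(\cdot,0)$ has zeros but is not identically zero.

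By compactness, there is a finite dimensional space of perturbations in which $d_\varphi\Psi\ne0$ at all zeros of $\Psi$ with $\varphi$ small. Apply Sard's theorem to the projection of the manifold $\{\Psi=0\}$ onto this space. For almost every small $\varphi$, all zeros of $\Psi(\cdot,\varphi)$ are simple.

The set of $\varphi$ for which $\Psi(\cdot,\varphi)$ changes sign is open. It has $0$ in its closure, since $\Psi(\theta_0,\varphi)$ can be given either sign. Hence there are arbitrarily small $\varphi$ for which zeros exist and all are simple. For these, $b_\varphi$ is Morse–Smale. $\square$

It remains to remove a possible kernel. We use a deformation that leaves the billiard unchanged.

**Proposition 3.9.** *Let $\sigma\in\mathcal S_f$ have a Morse–Smale billiard map, and let $u$ be its potential. Then $\sigma_\xi=\sigma\exp(\xi u)$ satisfies Assumption 3.1 for all real $\xi$ outside a discrete set.*

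*Proof.* Since $\nabla u\cdot\nabla v=0$, every $\sigma_\xi$ has stream function $v$. So the coordinates and the billiard do not depend on $\xi$.

By Lemma 2.2(iii) and (2.4), we must show that $\mathcal P_\xi=\partial_s\partial_t+V_\xi$ is injective on
$$\mathcal D=\{\zeta\in W_0^{1,2}(D;\mathbb C):\zeta_{st}\in L^2\}.$$
Here
$$V_\xi=V+\xi V_1-\tfrac14\xi^2u_su_t$$
with $V_1$ real and smooth. We have $u_su_t<0$ on $\overline D$, because $\nabla u$ is a positive multiple of $n_+-n_-$.

Now allow $\xi$ to be complex. Choose $\xi_*$ of argument $\pi/4$ and so large that $\operatorname{Im}V_{\xi_*}\ge1$. For $\zeta\in\mathcal D$, the number
$$\int\zeta_{st}\bar\zeta=-\int\zeta_s\bar\zeta_t=-\int\zeta_t\bar\zeta_s$$
is real. Taking the imaginary part of $\int(\mathcal P_{\xi_*}\zeta)\bar\zeta$ gives $\|\zeta\|_2\le\|\mathcal P_{\xi_*}\zeta\|_2$.

Apply Lemma 3.3 with $M=\Sigma$ to the real and imaginary parts of $\zeta$. Since $Q_\Sigma=\operatorname{diag}(X^1_t,X^2_s)>0$,
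$$\|\nabla\zeta\|_2\le C\|\zeta_{st}\|_2\le C\|\mathcal P_{\xi_*}\zeta\|_2.$$
Extend $\mathcal P_{\xi_*}^{-1}$ by continuity to the closure of the range, and by zero to its orthogonal complement. This gives a bounded left inverse $G:L^2\to W_0^{1,2}$, which is compact on $L^2$.

If $\mathcal P_\xi\zeta=0$, then
$$\big(\mathrm{Id}+G(V_\xi-V_{\xi_*})\big)\zeta=0.$$
This operator is entire in $\xi$, is a compact perturbation of the identity, and equals the identity at $\xi_*$. By the analytic Fredholm theorem it is invertible outside a discrete subset of $\mathbb C$. $\square$

Combining these results, we obtain the following theorem.

**Theorem 3.10.** *For every fixed $f$, the conductivities satisfying Assumption 3.1 form an open and dense subset of $\mathcal S_f$. Around each of them, the conclusions of Theorem 3.5 hold.*

*Proof.* Density follows from Propositions 3.8 and 3.9.

Let $\sigma^\dagger$ satisfy the assumption, and let $\sigma\in\mathcal S$ be close to it. Then $\sigma$ is simple, and its matrix $A$ is an admissible $M$ in Proposition 3.4. By Lemma 2.2(i), estimate (3.6) holds at $\sigma$. By Theorem 3.6, $\sigma$ satisfies Assumption 3.1. $\square$

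## 4. Counterexamples and application to Kaczmarz methods

### 4.1. Rough perturbations

Theorem 3.5 uses norms that control more than one derivative. With less than one derivative the cone condition fails, whatever the billiard.

**Theorem 4.1.** *Let $\sigma\in\mathcal S$, $0<\alpha<1$ and $1\le p<\infty$. There is no finite $\eta$ for which (1.2) holds on a $C^{0,\alpha}$ ball about $\sigma$.*

*Proof.* Since $f\not\equiv0$, there is a small interior disk on which $\nabla v\ne0$. After shrinking it, choose a function $s$ there whose gradient is a nonzero multiple of $n_+$. Take a bump $\chi$ supported in this disk, and put
$$\psi=\lambda^{-1}\chi\cos\lambda s,\qquad\kappa=2\sigma\Phi(\nabla v)\cdot\nabla\psi.$$
For large $\lambda$ we have $\|\kappa\|_\infty\le C$, $\|\kappa\|_2\ge c>0$ and $\|\kappa\|_{C^{0,\alpha}}\le C\lambda^\alpha$.

Since $A\nabla s\cdot\nabla s=0$,
$$L\psi=g_1\sin\lambda s+\lambda^{-1}g_2\cos\lambda s$$
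with fixed $g_1,g_2\in C_c^\infty$. Let $q=\max(p,2)$. Then $\|L\psi\|_{W^{-1,q}}\le C/\lambda$, and Lemma 2.2(ii) gives $\|H'(\sigma)\kappa\|_q\le C/\lambda$.

Set $\varepsilon=\lambda^{-(1+\alpha)/2}$ and $\sigma_\pm=\sigma\pm\varepsilon\kappa$. Then $\sigma_\pm\to\sigma$ in $C^{0,\alpha}$. The quadratic terms cancel in $h=H(\sigma_+)-H(\sigma_-)$, so (2.2) gives
$$\|h\|_q\le C(\varepsilon/\lambda+\varepsilon^3)=o(\varepsilon^2).$$
On the other hand,
$$h=2\varepsilon\kappa|\nabla u_+|^2+\sigma_-\big(|\nabla u_+|^2-|\nabla u_-|^2\big).$$
The gradients $\nabla u_\pm$ converge uniformly to $\nabla u$, which does not vanish on the support of $\chi$. Hence $\|\nabla(u_+-u_-)\|_2\ge c\varepsilon$. By (2.3), $\|R(\sigma_+,\sigma_-)\|_p\ge c\varepsilon^2$, and so $\|R\|_p/\|h\|_p\to\infty$. $\square$

In particular, (1.2) fails for a single power density on $L^2$ and $L^\infty$ neighbourhoods of smooth conductivities. So the hypothesis of [19] requires a stronger parameter space than the $L^2$ used there. Our positive results do not cover discontinuous conductivities.

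### 4.2. The disk with linear currents

Take the configuration of [19]: $\Omega=\{|x|<1/2\}$, with the four currents $x_1$, $x_2$ and $(x_1\pm x_2)/\sqrt2$. At $\sigma=1$ the characteristics are straight and $b$ is the antipodal map. So $\sigma=1$ is simple, but its billiard is not Morse–Smale. The linear degeneracy noted in [1, Remark 3.4] has an exact nonlinear counterpart.

**Example 4.2.** For $f=x_1$ and $0<|\omega|<2$, let
$$\sigma_\omega=(1-\omega x_2)^2+\omega^2x_1^2,\qquad u_\omega=\frac1{2\omega}\arctan\frac{\omega x_1}{1-\omega x_2}.$$
The field $\sigma_\omega\nabla u_\omega=\frac12(1-\omega x_2,\ \omega x_1)$ is divergence free and has normal component $x_1$ on $\Gamma$. Therefore
$$H(\sigma_\omega)=\tfrac14=H(1).$$
By (2.3), $R(\sigma_\omega,1)\ne0$. Thus (1.2) fails for every $\eta$ and $p$ in every $C^\infty$ neighbourhood of $1$. The other three currents follow by rotation.

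This failure is removed by arbitrarily small smooth changes of the conductivity. Let $H_0,\dots,H_3$ be the four power density operators. Let $\mathcal U\subset\mathcal S$ be the set of conductivities that are simple for all four currents. It contains every smooth $\sigma$ sufficiently close to $1$ in $C^{1,\alpha}$.

**Corollary 4.3.** *There is an open and dense set $\mathcal G\subset\mathcal U$ with the following property. For $\sigma^\dagger\in\mathcal G$, $m>2$, $1<p\le2$ and $\eta>0$, there is a ball $\mathcal B\subset W^{m,2}(\Omega)$ of positive conductivities about $\sigma^\dagger$ such that:*

*(i) each $H_i:\mathcal B\to L^p$ is continuously differentiable, has bounded derivative, and satisfies (1.2);*

*(ii) if $\sigma\in\mathcal B$, and for at least one $i$ we have $\|H_i(\sigma^\dagger)-y_i^\delta\|_p\le\delta$ and $\|H_i(\sigma)-y_i^\delta\|_p\le\tau\delta$, then*
$$\|\sigma-\sigma^\dagger\|_2\le C\big((1+\tau)\delta\big)^{pm/(pm+2)}.$$

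*Proof.* Intersect the four open dense sets of Theorem 3.10. Part (i) follows from Lemma 2.1 and Theorem 3.5. For (ii), put $\kappa=\sigma-\sigma^\dagger$. Interpolation on $\mathcal B$ gives $\|\kappa\|_{W^{2/p,2}}\le C\|\kappa\|_2^{1-2/(pm)}$. Insert this in the first estimate of Theorem 3.5(ii). $\square$

For these conductivities, part (i) verifies the operator hypotheses in [19, Assumption 3.1(ii)–(iii)], with parameter space $W^{m,2}$ and an initial guess close enough to $\sigma^\dagger$. Part (ii) gives an error rate, with no source condition, for any iteration that stays in $\mathcal B$ and stops by the discrepancy principle.

## References

[1] G. Bal, Cauchy problem for ultrasound-modulated EIT, *Anal. PDE* 6 (2013); arXiv:1201.0972.

[2] G. Bal, E. Bonnetier, F. Monard, F. Triki, Inverse diffusion from knowledge of power densities, *Inverse Probl. Imaging* 7 (2013).

[3] Y. Capdeboscq, J. Fehrenbach, F. de Gournay, O. Kavian, Imaging by modification: numerical reconstruction of local conductivities from corresponding power density measurements, *SIAM J. Imaging Sci.* 2 (2009).

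[4] Y. Colin de Verdière, Spectral theory of pseudo-differential operators of degree 0 and application to forced linear waves, arXiv:1804.03367.

[5] Y. Colin de Verdière, L. Saint-Raymond, Attractors for two-dimensional waves with homogeneous Hamiltonians of degree 0, *Comm. Pure Appl. Math.* 73 (2020).

[6] M. V. de Hoop, L. Qiu, O. Scherzer, Local analysis of inverse problems: Hölder stability and iterative reconstruction, *Inverse Problems* 28 (2012).

[7] W. de Melo, S. van Strien, *One-Dimensional Dynamics*, Springer, 1993.

[8] R. Douady, J.-C. Yoccoz, Nombre de rotation des difféomorphismes du cercle et mesures automorphes, *Regul. Chaotic Dyn.* 4 (1999).

[9] S. Dyatlov, J. Wang, M. Zworski, Mathematics of internal waves in a 2D aquarium, arXiv:2112.10191.

[10] M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, *Numer. Math.* 72 (1995).

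[11] S. Hubmer, K. Knudsen, C. Li, E. Sherina, Limited angle acousto-electrical tomography, arXiv:1712.08009.

[12] Q. Jin, W. Wang, Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals, *Inverse Problems* 29 (2013).

[13] F. John, The Dirichlet problem for a hyperbolic equation, *Amer. J. Math.* 63 (1941).

[14] A. Katok, B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[15] S. Kindermann, On the tangential cone condition for electrical impedance tomography, arXiv:2105.02635.

[16] P. Kuchment, D. Steinhauer, Stabilizing inverse problems by internal data, *Inverse Problems* 28 (2012).

[17] C. Montalto, P. Stefanov, Stability of coupled-physics inverse problems with internal measurements, arXiv:1306.1978.

[18] H. Whitney, Differentiable even functions, *Duke Math. J.* 10 (1943).

[19] K. Zhu, J. Liu, M. Zhong, Acousto-electric tomography by the convergence of Kaczmarz two-point gradient-Θ method, arXiv:2402.11499.
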